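# Season Averages in the Dynamic BTL Model: Minimax Rates, Rematches and the Home Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic Bradley–Terry–Luce (BTL) model of Karlé and Tyagi, $n$ items are compared in $T+1$ rounds along Erdős–Rényi graphs $\mathcal G(n,p)$. Each selected pair meets $L$ times, and the winning probabilities are Lipschitz in time. The strengths at a given time can then be estimated at rate $T^{-1/3}$. We ask how much is gained if only one number is required: the strength of a group of $s\le n/2$ items, averaged over all rounds.

Let $\lambda=npT$ and $N=s\lambda$. We fix $L$, the Lipschitz constant and the dynamic range, and assume that $n$ is large and $\lambda\gtrsim N^a\log n$ for some fixed $a>0$. We prove that the parametric rate $N^{-1/2}$ is attainable if and only if $np\gtrsim1$ or $s\lesssim\lambda^{2L+1}$. For $L=1$ we find the minimax rate up to constants. When $T\ge s^{1/3}$ it is $\max_{k\ge1}(s\lambda^k)^{-k/(3k-1)}$. This rate has infinitely many phases, and its exponent in $N$ comes arbitrarily close to $1/3$. We also find, for $L=1$, the sharp threshold for estimating a constant home effect at the parametric rate.

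## 1 Introduction

Rankings from pairwise comparisons are often reported for a whole period. One asks which team was best over a season, whether one conference was stronger than the other, or how much it helped to play at home. Each question concerns a single number, but the data come from strengths that keep changing.

**Dynamic BTL.** Karlé and Tyagi [11] study a BTL model whose winning probabilities are $M$-Lipschitz in time. Their method pools nearby rounds and applies Rank Centrality [15] to the union graph. For Erdős–Rényi rounds and bounded dynamic range, they obtain at a given time a relative $\ell_2$ error of order $(M/(LpT))^{1/3}$, and the same in $\ell_\infty$ up to a logarithm. When $M=0$ their $\ell_2$ bound has the parametric order $(LnpT)^{-1/2}$.

These rates depend on $L$, $p$ and $T$ only through the product $LpT$. They do not distinguish many sparse rounds from fewer dense ones, or a rematch from a game against a new opponent.

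**Season averages.** The exponent $1/3$ is the usual price of evaluating a Lipschitz function at a point, and the natural way to beat it is to average. Consider the mean strength of a group of $s$ items over all rounds. This is a linear functional of the vectors estimated in [11]. Each item has about $\lambda=npT$ encounters and the group has about $N=s\lambda$, so one may hope for the error $N^{-1/2}$. We determine when this is possible.

**Our contributions.** Fix $M>0$, $L$ and the dynamic range. Suppose that $n$ is large and that $\lambda\gtrsim N^a\log n$ for a fixed $a>0$.

- The rate $N^{-1/2}$ is attainable exactly when $np\gtrsim1$ or $s\lesssim\lambda^{2L+1}$ (Corollary 2). Thus the density of individual rounds matters, and $L$ enters as an exponent.

- For $L=1$ we prove matching lower and upper bounds, with no logarithmic gap (Theorems 1 and 2). When $T\ge s^{1/3}$ the rate changes form at $s=\lambda^3,\lambda^{13},\lambda^{29},\lambda^{51},\dots$, and its exponent in $N$ decreases towards $1/3$. So even for this one number, no exponent larger than $1/3$ holds across all sparse regimes.

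- We analyze the home effect, a problem left open in [11]. For $L=1$, a constant home advantage can be estimated at the parametric rate exactly when $np\gtrsim1$ or $n\lesssim\lambda^3$ (Theorem 4).

**Outline of the paper.** Section 2 gives the model and the estimator, and Section 3 states the results. Sections 4 to 7 contain the analysis. Section 8 discusses earlier work and open cases. Auxiliary proofs are in the appendices.

## 2 Problem setup and algorithm

**Notation.** Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters declared fixed. We write $e_i$ for the basis vectors and $\mathbf 1_S$ for the indicator of $S$. For an $n\times n$ matrix let
$$\|A\|_\star=\max_{i,j}\frac{|A_{ij}|}{\mathbb 1_{i=j}+1/n}.$$
Then $\|AB\|_\star\le3\|A\|_\star\|B\|_\star$. The absolute row sums, absolute column sums and spectral norm of $A$ are at most $2\|A\|_\star$.

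A graph on $[n]$ is *$\xi$-connected* if the second smallest eigenvalue of its combinatorial Laplacian is at least $\xi n$. It is *well connected* if this holds with $\xi\gtrsim1$.

### 2.1 The model

Item $i$ has strength $w_{t,i}>0$ at time $t\in[0,1]$. Put
$$\pi(t)=\frac{w_t}{\|w_t\|_1},\qquad y_{ij}(t)=\frac{w_{t,j}}{w_{t,i}+w_{t,j}}.$$

**Assumption 1.** For all $i,j,t,t'$, we have $|y_{ij}(t)-y_{ij}(t')|\le M|t-t'|$ and $w_{t,i}\le b\,w_{t,j}$.

Let $H$ be a known graph on $[n]$. In each round $t\in\mathcal T=\{0,1/T,\dots,1\}$, the graph $G_t$ keeps each edge of $H$ independently with probability $p$. For $\{i,j\}\in G_t$ we observe $L$ independent indicators $Y^{(l)}_{ij}(t)=1-Y^{(l)}_{ji}(t)$ that $j$ beats $i$, each with mean $y_{ij}(t)$. The strengths are fixed before the graphs are drawn. The choice $H=K_n$ gives the Erdős–Rényi model of [11] with constant $p$.

For a set $S\subset[n]$ of size $1\le s\le n/2$, the target is
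$$\psi=\frac1{T+1}\sum_{t\in\mathcal T}\frac ns\,\pi(t)^\top\mathbf 1_S\ \in[1/b,b].$$
This is the season average of the mean strength in $S$, relative to the mean strength of all items. The minimax risk is
$$\mathcal R=\inf_{\hat\psi}\sup_w\mathbb E|\hat\psi-\psi|,$$
where $w$ ranges over Assumption 1. We write
$$\lambda=npT,\qquad N=s\lambda,\qquad \eta=M/\lambda .$$
Thus $\eta$ measures the drift between two consecutive encounters of an item. The upper bounds need one more condition.

**Assumption 2.** $\lambda\ge(1+M)N^a\log n$ for some $a\in(0,1)$.

This is the condition that the union graph over a window of length $1/(1+M)$ be connected, with a small power of $N$ to spare. For $n\ge3$ it implies $N\ge\lambda\ge1+M$. We set
$$\varepsilon=N^{-a/4},\qquad K=\lceil2/a\rceil,\qquad\text{so that }\varepsilon^K\le N^{-1/2}.$$

### 2.2 A multiscale correction of Rank Centrality

**Transition matrices.** For a graph $F\subseteq H$ and a positive vector $v$, let $\pi_v=v/\|v\|_1$ and
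$$Q_F(v)=\frac1n\sum_{(i,j):\{i,j\}\in F}\frac{v_j}{v_i+v_j}\,e_i(e_j-e_i)^\top,$$
$$\hat Q_F(t)=\frac1{np}\sum_{(i,j):\{i,j\}\in F\cap G_t}Y^{(1)}_{ij}(t)\,e_i(e_j-e_i)^\top .$$
The matrix $I+Q_F(v)$ is the Rank Centrality chain. We have $\pi_v^\top Q_F(v)=0$ and $\mathbb E\hat Q_F(t)=Q_F(w_t)$.

Let $V=n\operatorname{diag}(\pi_v)$. Then $\mathcal L=-VQ_F(v)$ is the Laplacian of $F$ with edge weights $\pi_{v,i}\pi_{v,j}/(\pi_{v,i}+\pi_{v,j})$. Define
$$Z_F(v)=\mathcal L^\dagger V(I-\mathbf 1\pi_v^\top).$$

**Pilot estimate.** For a set of rounds $B$, count the first comparisons ($l=1$) that $i$ wins on edges of $F$ during $B$. Let $\hat h_i$ be this count divided by $np|B|$, and let
$$h_i(v)=\frac1n\sum_{j:\{i,j\}\in F}\frac{v_i}{v_i+v_j}.$$
The *pilot from $(F,B)$* is a minimizer of $\|h(v)-\hat h\|_\infty$ over $v\in[1,b]^n$.

**Time scales.** For $0<x\le T$, let $\ell$ be the largest power of two not exceeding $\max(1,x)$. The partition $\mathcal P[x]$ cuts $\mathcal T$ into runs of $\ell$ rounds, and attaches any leftover to the last run. Its blocks have more than $x/2$ rounds and diameter at most $2x/T$. These partitions are nested.

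Let $J=\max(0,\lfloor\log_2\frac1{np}\rfloor)$, and let $\mathcal P_d=\mathcal P[2^{-d}/(np)]$ for $0\le d\le J$. The blocks of $\mathcal P_J$ are single rounds. Let $E_d$ average a function on $\mathcal T$ over the blocks of $\mathcal P_d$. The operators $\nabla_0=E_0$ and $\nabla_d=E_d-E_{d-1}$ sum to the identity.

For a tuple $\mathbf d\in\{0,\dots,J\}^m$, let $|\mathbf d|$ be the sum of its entries and $k(\mathbf d)$ the number of nonzero entries. Put
$$\beta_{\mathbf d}=\eta^{k(\mathbf d)}2^{-|\mathbf d|},\qquad \sigma_{\mathbf d}=N^{-1/2}\,2^{(|\mathbf d|-\max\mathbf d)/2},$$
with $\eta^0=1$ and $\max\emptyset=0$. These will bound the size of one correction term and the error made in estimating it.

> **Algorithm 1.**
>
> 1. Before seeing the data, split $H$ into edge-disjoint well-connected graphs $H_0,\dots,H_K$ (Lemma 8).
> 2. For each block $B$ of $\mathcal P[\varepsilon T/(1+M)]$ and each $t\in B$, let $\tilde w_t$ be the pilot from $(H_0,B)$. Let $\tilde\pi(t)=\pi_{\tilde w_t}$.
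> 3. Set $\hat A_l(t)=\big(\hat Q_{H_l}(t)-Q_{H_l}(\tilde w_t)\big)Z_{H_l}(\tilde w_t)$ for $1\le l\le K$.
> 4. For $0\le m<K$ and $\mathbf d\in\{0,\dots,J\}^m$, set
> $$\hat U_{\mathbf d}=\frac n{s(T+1)}\sum_{t\in\mathcal T}\tilde\pi(t)^\top(\nabla_{d_m}\hat A_m)(t)\cdots(\nabla_{d_1}\hat A_1)(t)\,\mathbf 1_S .$$
> 5. Output the sum $\hat\psi$ of those $\hat U_{\mathbf d}$ with $k(\mathbf d)\ne1$ and $\sigma_{\mathbf d}\le\beta_{\mathbf d}$.

## 3 Main results

For integers $k,L\ge1$, put $q=L(k-1)+1$ and
$$r_{k,L}=\min\left\{\Big(\frac{\eta^{k-1}}N\Big)^{\frac q{2q+k-1}},\ \frac1{\sqrt{N(np)^{k-1}}}\right\}.$$
In particular $r_{1,L}=N^{-1/2}$. For $L=1$ the first exponent is $k/(3k-1)$.

### 3.1 The minimax rate

**Theorem 1.** Fix $k,L\ge1$ and $b>1$. If $n\ge3$ and $\lambda\ge\max(1,M)$, then $\mathcal R\gtrsim r_{k,L}$ for every $H$.

**Theorem 2.** Fix $a,\xi$ and $b>1$. Suppose that $H$ is $\xi$-connected, $n\ge n_0(a,\xi)$ and Assumption 2 holds. Then
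$$\mathcal R\lesssim\max_{1\le k<K}r_{k,1}.$$
Consequently $\mathcal R\asymp\max_{k\ge1}r_{k,1}$ when $L=1$.

The constants in these two theorems do not depend on $M$. For fixed $M$ and a fine grid, the rate simplifies.

**Corollary 1.** In Theorem 2, also fix $M>0$, and let $L=1$ and $T\ge s^{1/3}$. Then
$$\mathcal R\asymp\max_{k\ge1}\,(s\lambda^k)^{-k/(3k-1)}.$$
The maximizer passes from $k$ to $k+1$ at $s=\lambda^{3k^2+k-1}$.

| Group size | Minimax rate |
|---|---|
| $s\le\lambda^3$ | $(s\lambda)^{-1/2}$ |
| $\lambda^3\le s\le\lambda^{13}$ | $(s\lambda^2)^{-2/5}$ |
| $\lambda^{13}\le s\le\lambda^{29}$ | $(s\lambda^3)^{-3/8}$ |
| $\lambda^{29}\le s\le\lambda^{51}$ | $(s\lambda^4)^{-4/11}$ |

Three comments help to read this result.

1. Take $s=1$ and $\lambda\ge(1+M)^2\log^2n$. The season average of one item can then be estimated at rate $(npT)^{-1/2}$. This is the order that [11] obtains for strengths that do not move.

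2. The rate is always $O(N^{-1/3})$. Conversely, let $\delta>0$, choose $k$ with $k/(3k-1)<1/3+\delta$, and let $n=2s$ with $\lambda$ a small enough power of $s$. Then $\mathcal R\gtrsim N^{-1/3-\delta}$.

3. In phase $k\ge2$, the hard instances oscillate faster than an item is observed. They differ in the $k$th moment of the oscillation, which is visible mainly when an item plays $k$ times in quick succession.

### 3.2 Rematches

**Theorem 3.** Fix $a,b,M,L$. Suppose that $H=K_n$, $n\ge n_0(a)$ and Assumption 2 holds. Then
$$\mathcal R\lesssim N^{-1/2}+\lambda^{-(L+1)}.$$

**Corollary 2.** In Theorem 3, let $M>0$ and $b>1$. Along any sequence of such instances, $\sqrt N\,\mathcal R$ is bounded if and only if
$$\max\{np,\ \lambda^{2L+1}/s\}$$
is bounded away from zero.

For example, take $n=2s$, $s=\lambda^5$ and $T\ge s^{1/3}$. With $L=1$ the rate is $N^{-7/15}$. Halving $p$ and playing every game twice leaves the expected number of games unchanged, but improves the rate to $N^{-1/2}$.

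### 3.3 The home effect

Now suppose that in each round, each ordered pair $(i,j)$ of distinct teams is selected independently with probability $p$ and plays once at the ground of $i$. The host wins with probability
$$\frac{e^\gamma w_{t,i}}{e^\gamma w_{t,i}+w_{t,j}},$$
where $\gamma\in[-1,1]$ is an unknown constant and $w$ satisfies Assumption 1. Let $\mathcal R_{\rm home}$ be the minimax mean absolute error for $\gamma$. Here $N$ and $r_{k,1}$ are computed with $s=n$.

**Theorem 4.** Fix $a$, $M>0$ and $b>1$. If $n\ge n_0(a)$ and Assumption 2 holds, then
$$\max(r_{1,1},r_{2,1})\lesssim\mathcal R_{\rm home}\lesssim\max_{k\ge1}r_{k,1}.$$
In particular:

1. $\sqrt N\,\mathcal R_{\rm home}$ is bounded along a sequence if and only if $\max\{np,\lambda^3/n\}$ is bounded away from zero.
2. If $\lambda^3\le n\le\lambda^{13}$ and $T\ge n^{1/3}$, then $\mathcal R_{\rm home}\asymp(n\lambda^2)^{-2/5}$.

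## 4 Analysis of the lower bound

We compare two priors on $w$. Write $\mathbb E_\iota$ for expectation under prior $\iota\in\{0,1\}$, and $P_\iota$ for the resulting law of the data. Replace $\psi$ by its prior mean and integrate the triangle inequality against $\min(dP_0,dP_1)$. This gives
$$\mathcal R\ge\tfrac12|\mathbb E_1\psi-\mathbb E_0\psi|\,\big(1-\mathrm{TV}(P_0,P_1)\big)-\max_\iota\sqrt{\operatorname{Var}_\iota\psi}.\tag{4.1}$$

### 4.1 The priors

Let $k\ge2$ and $q=L(k-1)+1$. For $0\le l\le q$, give the point $l/q$ mass $2^{1-q}\binom ql$. The points with $q-l$ even define a probability measure $\nu_1$, and the others define $\nu_0$. By the mean value theorem for finite differences, every smooth $f$ satisfies
$$\int f\,d\nu_1-\int f\,d\nu_0=2^{1-q}q^{-q}f^{(q)}(\zeta)\quad\text{for some }\zeta\in[0,1].\tag{4.2}$$

Take an integer $1\le\ell\le T$ and put $\rho=np\ell$. Choose $\lfloor(T+1)/\ell\rfloor$ disjoint runs of $\ell$ consecutive rounds. For a run $B$, let $\phi_B$ be the tent of height one and base length $\ell/T$, centered at the midpoint of $B$. The tents do not overlap, and the mean of $\phi_B$ over $B$ is at least $1/2$.

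A *cell* is a pair $(i,B)$ with $i\in S$. There are $\asymp sT/\ell=N/\rho$ cells. Under prior $\iota$, draw $\zeta_{i,B}\sim\nu_\iota$ independently and set
$$x_i(t)=\alpha\sum_B\zeta_{i,B}\phi_B(t)\ \ (i\in S),\qquad x_i(t)=0\ \ (i\notin S),\qquad w_{t,i}=\frac{1+x_i(t)}{1-x_i(t)}.$$
In these coordinates,
$$2y_{ij}-1=\frac{x_j-x_i}{1-x_ix_j}.\tag{4.3}$$
The partial derivatives of the right side are at most $2$ in absolute value on $[0,\frac12]^2$. Each $x_i$ is $(2\alpha T/\ell)$-Lipschitz, and $M\ell/T=\eta\rho$. Hence Assumption 1 holds if
$$0<\alpha\le\min\Big\{\frac12,\ \frac{b-1}{b+1},\ \frac{\eta\rho}4\Big\}.\tag{4.4}$$

**Lemma 1.** Under (4.4), $\mathbb E_1\psi-\mathbb E_0\psi\gtrsim\alpha^q$ and $\operatorname{Var}_\iota\psi\lesssim\alpha^2\rho/N$.

*Proof.* Fix $t$ and $i\in S$. Let $\Sigma=\sum_{j\ne i}w_{t,j}\in[n-1,3n]$ and $\kappa=\frac{\Sigma-1}{\Sigma+1}\in[\frac13,1)$. As a function of $x=x_i(t)$,
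$$\pi(t)^\top\mathbf 1_S=1-\frac{n-s}{\Sigma+1}+\frac{2(n-s)}{(\Sigma+1)^2}\cdot\frac x{1-\kappa x}.$$
The $m$th derivative of $x/(1-\kappa x)$ is $m!\,\kappa^{m-1}(1-\kappa x)^{-m-1}$. So for $1\le m\le q$, the $m$th derivative of the display is positive and of order $1/n$. By Jensen's inequality, $\sum_{t\in B}\phi_B(t)^m\asymp\ell$. Therefore
$$\frac{\partial^m\psi}{\partial\zeta_{i,B}^m}\asymp\frac{\alpha^m\ell}{sT}=\frac{\alpha^m\rho}N .$$
Change the prior one cell at a time and apply (4.2) to get the first claim. The second follows from the case $m=1$ and the Efron–Stein inequality. ∎

The next lemma must account for the fact that a cell interacts with others through the comparison graph. The form of (4.3) controls this: a high power of $x_i$ always comes with a high power of $x_j$.

**Lemma 2.** There is a constant $\rho_0\in(0,1]$ such that, if (4.4) holds and $\alpha^2\le\rho\le\rho_0$, then
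$$\mathrm{KL}(P_1\|P_0)\lesssim N\rho^{k-1}\alpha^{2q}.$$

*Proof.* The graphs have the same law under both priors, so we condition on them. Form a multigraph on the pairs $(i,B)$ with $i\in[n]$. Join $(i,B)$ to $(j,B)$ once for every $t\in B$ with $\{i,j\}\in G_t$. Under either prior, the outcomes in different components are independent. Rounds outside the runs, and components without a cell, contribute no divergence.

Consider a component with $m\ge1$ edges. Given the $\zeta$'s, any fixed pattern of its $Lm$ outcomes has probability $2^{-Lm}f$. Here $f$ is a product of $Lm$ factors $1\pm\frac{x_j-x_i}{1-x_ix_j}$, each lying in $[\frac12,\frac32]$.

Fix all the variables except one, $\zeta$, and view $f$ as a function of the complex variable $u=\alpha\zeta$. Let $1\le R\le1/(2\alpha)$. On $|u|\le R$, every denominator has modulus at least $1/2$, so every factor has modulus at most $4R$. Cauchy's estimate on discs of radius $R/2$ gives, for $\zeta\in[0,1]$,
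$$|\partial_\zeta^qf|\le q!\,(2\alpha/R)^q(4R)^{Lm}.$$
Take $R=1$ if $m\ge k$. If $m<k$, take $R=1/(2\alpha)$ and note that $q-Lm\ge k-m$. In both cases,
$$|\partial^q_\zeta f|\le C^m\alpha^{q+(k-m)_+}.$$

The component contains at most $m+1$ cells. By (4.2), $|\mathbb E_1f-\mathbb E_0f|$ obeys the same bound with a larger $C$. Also $\mathbb E_0f\ge2^{-Lm}$. The $\chi^2$ divergence of the component, and hence its KL divergence, is therefore at most $C^m\alpha^{2q+2(k-m)_+}$.

Each vertex has at most $n\ell$ potential edges. By Lemma 9, the component of a given cell has $m$ edges with probability at most $(4\rho)^m$. Summing over cells,
$$\mathrm{KL}(P_1\|P_0)\lesssim\frac N\rho\,\alpha^{2q}\sum_{m\ge1}(4C\rho)^m\alpha^{2(k-m)_+}\lesssim N\rho^{k-1}\alpha^{2q}.$$
The last step uses $\alpha^2\le\rho$ for $m<k$, and $4C\rho_0\le1/2$ for $m\ge k$. ∎

### 4.2 Proof of Theorem 1

For $k=1$, compare $w\equiv\mathbf 1$ with $w\equiv\mathbf 1+cN^{-1/2}\mathbf 1_S$. The targets differ by at least $cN^{-1/2}/3$. The expected number of affected comparisons is $O(LN)$, so the divergence is $O(Lc^2)$. For small $c$, (4.1) gives $\mathcal R\gtrsim N^{-1/2}$.

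Let $k\ge2$ and $r=r_{k,L}$. By the case $k=1$, we may assume $r\ge\Lambda N^{-1/2}$ for a large constant $\Lambda\ge1$. Define $\rho_*\le1$ by $N\rho_*^{k-1}r^2=1$. The two terms in the definition of $r$ give $r^{1/q}\le\eta\rho_*$ and $\rho_*\ge np$.

Choose $\ell=\lceil\rho_*/(np)\rceil\le T$ and $\alpha=c_0r^{1/q}$. Then $\rho_*\le\rho\le2\rho_*$, so
$$\rho\le2\Lambda^{-2/(k-1)},\qquad\alpha\le c_0\eta\rho\le c_0\rho,\qquad N\rho^{k-1}\alpha^{2q}\le2^{k-1}c_0^{2q}.\tag{4.5}$$
For small $c_0$ and large $\Lambda$, both lemmas apply, and Pinsker's inequality gives $\mathrm{TV}\le1/2$. Then (4.1) yields
$$\mathcal R\ge c\,c_0^q\,r-CN^{-1/2}.$$
This is $\gtrsim r$ once $\Lambda$ is large enough in terms of $c_0$. ∎

## 5 Analysis of the multiscale estimator

If $N$ is bounded, the constant estimator $1$ proves Theorems 2 and 3. We therefore assume that $N$ is large. The next four lemmas are proved in Appendix B.

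**Lemma 3 (expansion).** Let $F_1,\dots,F_K$ be well connected, and let $v,w$ have dynamic range at most $b$. Put $A_l=(Q_{F_l}(w)-Q_{F_l}(v))Z_{F_l}(v)$. Then
$$\|Z_{F_l}(v)\|_\star\lesssim1,\qquad\|A_l\|_\star\lesssim n\|\pi_w-\pi_v\|_\infty\lesssim1,$$
and
$$\pi_w^\top=\sum_{m=0}^{K-1}\pi_v^\top A_m\cdots A_1+\pi_w^\top A_K\cdots A_1 .$$

The stationary distribution is the same on every graph. This allows a different graph in each factor, so the factors can be estimated independently.

**Lemma 4 (pilot).** Let $F$ be well connected. Suppose that $B\subseteq\mathcal T$ lies within distance $2\varepsilon/(1+M)$ of $t$ and that $|B|\gtrsim\varepsilon T/(1+M)$. With probability at least $1-N^{-2}$, the pilot $v$ from $(F,B)$ satisfies $n\|\pi_v-\pi(t)\|_\infty\lesssim\varepsilon$.

Now condition on the pilots of Algorithm 1. Let $A_l(t)$ be the conditional mean of $\hat A_l(t)$. Define $U_{\mathbf d}$ as $\hat U_{\mathbf d}$ with each $\hat A_l$ replaced by $A_l$.

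**Lemma 5 (one correction term).** For all values of the pilots,
$$|U_{\mathbf d}|\lesssim\beta_{\mathbf d},\qquad\mathbb E(\hat U_{\mathbf d}-U_{\mathbf d})^2\lesssim\sigma_{\mathbf d}^2 .$$
Moreover, $U_{\mathbf d}=0$ if $k(\mathbf d)=1$.

**Lemma 6 (summation).** For fixed $k\ge2$,
$$\sum_{\mathbf d\in\{1,\dots,J\}^k}\min(\beta_{\mathbf d},\sigma_{\mathbf d})\lesssim r_{k,1}.$$

### 5.1 Proof of Theorem 2

Apply Lemma 3 in every round, and write each $A_l$ as $\sum_d\nabla_dA_l$. This gives
$$\psi=\sum_{m<K}\ \sum_{\mathbf d\in\{0,\dots,J\}^m}U_{\mathbf d}+\frac n{s(T+1)}\sum_t\pi(t)^\top A_K(t)\cdots A_1(t)\mathbf 1_S .$$
By Lemmas 3 and 4, the last term has expected absolute value $O(\varepsilon^K+N^{-2})=O(N^{-1/2})$.

By Lemma 5, tuples with $k(\mathbf d)=1$ contribute no error. Every other tuple contributes $O(\min(\beta_{\mathbf d},\sigma_{\mathbf d}))$, whether it is retained or discarded. Tuples with $k(\mathbf d)=0$ contribute $O(N^{-1/2})$ in total.

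Deleting zero entries changes neither $\beta_{\mathbf d}$ nor $\sigma_{\mathbf d}$, and there are boundedly many ways to place them. Lemma 6 now gives $\mathbb E|\hat\psi-\psi|\lesssim\max_{k<K}r_{k,1}$.

For $k\ge K$, we have $\eta^{k-1}\le N^{-a(k-1)}\le N^{-1}$, so $r_{k,1}\le N^{-2/3}\le r_{1,1}$. The maximum over all $k$ is thus attained at some $k<K$. Theorem 1 supplies the matching lower bound for $L=1$. ∎

### 5.2 Proof of Corollary 1

Put $u_k=(s\lambda^k)^{-k/(3k-1)}$. For fixed $M>0$ and $k$,
$$r_{k,1}\asymp\min\Big\{u_k,\ \Big(\frac{T^{k-1}}{s\lambda^k}\Big)^{1/2}\Big\},\qquad\frac{u_{k+1}}{u_k}=\Big(\frac s{\lambda^{3k^2+k-1}}\Big)^{\frac1{(3k-1)(3k+2)}}.\tag{5.1}$$
The second identity locates the maximizer. As above, only $k<K$ matters.

If $s\le\lambda^3$, the maximum is $u_1=r_{1,1}$. Otherwise $\lambda\le s^{1/3}\le T$, so $s\lambda^k\le T^{k+3}\le T^{3k-1}$ for $k\ge2$. This inequality says that the minimum in (5.1) equals $u_k$. ∎

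## 6 Analysis of rematches

For $R\subseteq[n]$, define
$$\Phi_R(t)=\frac1{|R|n}\sum_{i\in R}\sum_{j\in[n]}\frac{w_{t,i}}{w_{t,j}},\qquad\text{so that}\qquad\frac ns\pi(t)^\top\mathbf 1_S=\frac{\Phi_S(t)}{\Phi_{[n]}(t)}.$$
Since $w_{t,i}/w_{t,j}=1/y_{ij}(t)-1$, the functions $\Phi_R$ and $n\pi_i$ are $O(M)$-Lipschitz.

We will estimate $1/y_{ij}(t)$ from the $L$ outcomes of a single encounter, using the identity
$$\frac1y-\sum_{m=1}^{L+1}c_m\prod_{l<m}(1-yc_l)=\frac1y\prod_{l=1}^{L+1}(1-yc_l).\tag{6.1}$$
The numbers $c_l$ will be independent estimates of $1/y$ from nearby rounds. They are noisy, but each has bias only $O(1/\lambda)$, and (6.1) multiplies these biases.

### 6.1 Proof of Theorem 3

If $np\ge1$ or $s\le\lambda$, Theorem 2 and (5.1) already give $\mathcal R\lesssim N^{-1/2}$. So assume $np<1$ and $s>\lambda$. Then $\lambda\le\sqrt N\le s$. The partition $\mathcal P_0$ has $\asymp\lambda$ blocks, each with $\asymp1/(np)$ rounds.

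**Step 1: splitting the rounds.** Divide the blocks of $\mathcal P_0$ into three classes by their index modulo $3$. Call these classes main, reference and pilot. We estimate the contribution of the main blocks to $\psi$. Rotating the roles and adding the three estimates then proves the theorem.

For each main block $B$, choose $t_B\in B$. Compute a pilot $v$ from $K_n$ and the pilot-class rounds within $\varepsilon/(1+M)$ of $t_B$. By Lemma 4 and a union bound, with probability $1-O(1/N)$ every pilot satisfies $n\|\pi_v-\pi(t)\|_\infty\lesssim\varepsilon$ throughout its block.

We condition on the pilot-class data and assume this event. The estimator below is bounded, so the complement is harmless.

**Step 2: regular vectors.** Call a random vector $X\in\mathbb R^n$ *regular* if
$$\|\mathbb EX\|_\infty\lesssim1\quad\text{and}\quad\operatorname{Var}(X^\top z)\lesssim\|z\|_2^2\ \text{ for all }z.$$
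In particular $\mathbb EX_i^2\lesssim1$. Regularity is preserved by sums of boundedly many vectors. It is also preserved by entrywise products of independent vectors, because conditioning on $X'$ gives
$$\operatorname{Var}\Big(\sum_iz_iX_iX_i'\Big)\lesssim\sum_iz_i^2\,\mathbb EX_i'^2+\sum_iz_i^2(\mathbb EX_i)^2 .$$

Let $Z=Z_{K_n}(v)$. For a reference block $B'$, put
$$\hat A=\Big(\frac1{|B'|}\sum_{t\in B'}\hat Q_{K_n}(t)-Q_{K_n}(v)\Big)Z .$$
If $X$ is regular and independent of $\hat A$, then $\hat A^\top X$ is regular. Its mean is bounded because $\|\mathbb E\hat A\|_\star\lesssim1$. With $z'=Zz$, conditioning on $X$ gives
$$\operatorname{Var}(X^\top\hat Az)\lesssim\frac{p|B'|}{(np|B'|)^2}\sum_{i,j}\mathbb EX_i^2\,(z'_j-z'_i)^2+\|(\mathbb E\hat A)z\|_2^2\lesssim\|z\|_2^2 .$$

**Step 3: nearly unbiased reference values.** For a main block $B$, we use a bounded number of the nearest reference blocks. They lie within $O(1/\lambda)$ of $B$. From $K-1$ distinct blocks, form
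$$\omega^\top=n\pi_v^\top\sum_{m<K}\hat A_m\cdots\hat A_1 .$$
This vector is regular. For any $t\in B$, each $\mathbb E\hat A_l$ is within $O(1/\lambda)$ of $(Q_{K_n}(w_t)-Q_{K_n}(v))Z$ in $\|\cdot\|_\star$. Since $\varepsilon^K\le1/\lambda$, Lemma 3 gives
$$\mathbb E\omega_i=n\pi_i(t)+O(1/\lambda).$$

Next take further versions $\omega^{(1)},\dots,\omega^{(K-1)}$, each built from fresh blocks, and put
$$\omega'_j=\frac1{n\pi_{v,j}}\sum_{m<K}\prod_{l=1}^m\Big(1-\frac{\omega_j^{(l)}}{n\pi_{v,j}}\Big).$$
This vector is also regular. Summing the geometric series, whose ratio is $O(\varepsilon)$, gives
$$\mathbb E\omega'_j=\frac1{n\pi_j(t)}+O(1/\lambda).$$
Thus $c_{ij}=1+\omega_i\omega_j'$ has mean $1/y_{ij}(t)+O(1/\lambda)$. Build $L+1$ independent versions $c^{(1)},\dots,c^{(L+1)}$ in this way.

**Step 4: the edge statistics.** For $t\in B$ and $\{i,j\}\in G_t$, define
$$\Gamma_{ij}(t)=\sum_{m=1}^{L+1}c^{(m)}_{ij}\prod_{l<m}\big(1-Y^{(l)}_{ij}(t)\,c_{ij}^{(l)}\big)-1 .$$
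By independence and (6.1), its mean given that the pair is selected is $w_{t,i}/w_{t,j}+O(\lambda^{-L-1})$. For $R\in\{S,[n]\}$, the statistic
$$\hat\Phi_R(t)=\frac1n+\frac1{|R|np}\sum_{i\in R}\ \sum_{j:\{i,j\}\in G_t}\Gamma_{ij}(t)$$
therefore has mean $\Phi_R(t)+O(\lambda^{-L-1})$.

We claim that for nonempty $W\subseteq B$ and bounded deterministic weights $z_t$,
$$\operatorname{Var}\Big(\frac1{|W|}\sum_{t\in W}z_t\hat\Phi_R(t)\Big)\lesssim\frac1{snp|W|}.\tag{6.2}$$
Expand $\Gamma_{ij}(t)$ into boundedly many terms. Each is a bounded function of the outcomes of that encounter, times $X_iX_j'$, where $X$ and $X'$ are independent regular vectors.

Given the reference data, different encounters are independent. The expected conditional variance is therefore $O(1/(|R|np|W|))$.

The conditional mean is a constant plus boundedly many terms $\frac1{|R|n}\sum_{i\in R,j}\theta_{ij}X_iX_j'$, with bounded deterministic $\theta_{ij}$. By regularity, each has variance at most a constant times
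$$\frac1{|R|^2n^2}\Big[\sum_{i\in R}\mathbb E\Big(\sum_j\theta_{ij}X_j'\Big)^2+\sum_j\Big(\sum_{i\in R}\theta_{ij}\mathbb EX_i\Big)^2\Big]\lesssim\frac1s .$$
Since $np|W|\lesssim1$, this proves (6.2).

**Step 5: taking ratios.** The partition $\mathcal P[T/\sqrt N]$ refines $\mathcal P_0$. For each of its windows $W$ inside a main block, let $\hat\Phi_W\in\mathbb R^2$ be the average of $(\hat\Phi_S,\hat\Phi_{[n]})$ over $W$. Let $g(x,x')$ be the ratio $x/x'$ after both arguments are clipped to $[1/(2b),2b]$. The estimator is
$$\sum_W\frac{|W|}{T+1}\,g(\hat\Phi_W).$$

Put $\bar\Phi_W=\mathbb E\hat\Phi_W$. Windows have diameter at most $2/\sqrt N$, so for all $t\in W$,
$$g(\bar\Phi_W)=\frac ns\pi(t)^\top\mathbf 1_S+O(N^{-1/2}+\lambda^{-L-1}).$$
The function $g$ is bounded, and it is smooth on a neighborhood of $\bar\Phi_W$ of constant radius. Hence
$$g(\hat\Phi_W)-g(\bar\Phi_W)=Dg(\bar\Phi_W)(\hat\Phi_W-\bar\Phi_W)+O(\|\hat\Phi_W-\bar\Phi_W\|_2^2).$$
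Since $snp|W|\ge\sqrt N/2$, the remainder has expectation $O(N^{-1/2})$ by (6.2).

For the linear terms, apply (6.2) to a whole main block $B$. Their contribution from $B$ has variance $O((|B|/T)^2/s)=O(1/(s\lambda^2))$. There are $O(\lambda)$ main blocks, and each shares reference data with boundedly many others. The total variance is thus $O(1/N)$, which completes the proof. ∎

### 6.2 Proof of Corollary 2

If $np\gtrsim1$, Theorem 2 gives $\mathcal R\lesssim N^{-1/2}$. If $s\lesssim\lambda^{2L+1}$, Theorem 3 does. Conversely, Theorem 1 with $k=2$ gives
$$\sqrt N\,\mathcal R\gtrsim\min\Big\{\big(s/\lambda^{2L+1}\big)^{1/(4L+6)},\ (np)^{-1/2}\Big\}.$$
This diverges along any subsequence on which both $np$ and $\lambda^{2L+1}/s$ tend to zero. ∎

## 7 Analysis of the home effect

We prove the two bounds in Theorem 4. Its two consequences then follow from (5.1), as in Sections 5.2 and 6.2.

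**Upper bound.** Replace team $i$ by a home copy of strength $e^\gamma w_{t,i}$ and an away copy of strength $w_{t,i}$. These $2n$ items satisfy Assumption 1 with constants $eM$ and $eb$.

Their base graph is $K_{n,n}$ minus a perfect matching. Its Laplacian eigenvalues are $0$, $n-2$, $n$ and $2n-2$, so it is well connected. Assumption 2 holds with $a/2$ for large $n$.

Let $S$ be the set of home copies. Then $\psi=2e^\gamma/(1+e^\gamma)$, which is bi-Lipschitz in $\gamma\in[-1,1]$. Theorem 2 gives the upper bound.

**Lower bound.** With all strengths equal, two values of $\gamma$ at distance $cN^{-1/2}$ give $\mathcal R_{\rm home}\gtrsim r_{1,1}$. So assume $r_{2,1}\ge N^{-1/2}$. Choose $\ell,\rho,\alpha$ as in (4.5), with $k=q=2$ and $\Lambda=1$.

For $z\in\mathbb Z$, let $\phi_z(t)=\cos\big(\frac\pi2(tT/\ell-z)\big)$ when $|tT/\ell-z|\le1$, and let $\phi_z(t)=0$ otherwise. Then $\sum_z\phi_z^2=1$. Under the first hypothesis, take $\gamma_1=1/2$ and
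$$\log w_{t,i}=\alpha\sum_z\zeta_{i,z}\phi_z(t),$$
with independent uniform signs $\zeta_{i,z}$. By (4.5), Assumption 1 holds for small $c_0$.

Under the second hypothesis, all strengths are equal. With $\tau(x)=\tanh(x/2)$, define its home effect $\gamma_0$ by
$$\tau(\gamma_0)=\mu:=\tau(\gamma_1)+\alpha^2\tau''(\gamma_1).$$
Since $\tau''(\gamma_1)\ne0$, we have $|\gamma_1-\gamma_0|\asymp\alpha^2$.

Call $e=(t,i,j)$ a *fixture*, and code its outcome as $O_e=\pm1$, with $+1$ for a home win. Let
$$\delta_e=\frac{\tau(\gamma_1+\log w_{t,i}-\log w_{t,j})-\mu}{\sqrt{1-\mu^2}}$$
under the first hypothesis. The log-ratio of the strengths is symmetric and has variance $2\alpha^2$ at every time. Taylor's formula therefore gives $|\delta_e|\lesssim\alpha$ and $|\mathbb E\delta_e|\lesssim\alpha^4$.

Given the set of fixtures played, the likelihood ratio of the first hypothesis to the second is
$$\mathbb E_\zeta\prod_e\Big(1+\delta_e\frac{O_e-\mu}{\sqrt{1-\mu^2}}\Big).$$
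The standardized outcomes are independent, centered and of unit variance under the second hypothesis. Expanding the product and averaging over the schedule gives
$$1+\chi^2=\sum_Ip^{|I|}\Big(\mathbb E\prod_{e\in I}\delta_e\Big)^2,$$
where $I$ ranges over all sets of fixtures.

Call two fixtures adjacent if they share a team and are at most $2\ell$ rounds apart. Each summand factorizes over the connected components of $I$. Hence $\log(1+\chi^2)$ is at most the same sum over nonempty connected sets.

There are at most $2N/p$ fixtures, and each has $O(n\ell)$ neighbors. Applying Lemma 9 to spanning trees,
$$\log(1+\chi^2)\lesssim N\alpha^8+N\sum_{m\ge2}(C\rho)^{m-1}(C\alpha)^{2m}\lesssim N\rho\alpha^4\lesssim c_0^4 .$$
For small $c_0$, (4.1) applied to $\gamma$ gives $\mathcal R_{\rm home}\gtrsim\alpha^2\asymp r_{2,1}$. ∎

## 8 Discussion

### 8.1 Related work

**Comparison to work on dynamic ranking.** Bong et al. [5] and Karlé and Tyagi [11] bound the error at a given time under Lipschitz smoothness. Tian et al. [20] obtain sharper pointwise bounds and asymptotic normality for a kernel version of Rank Centrality, assuming three derivatives. Araya et al. [2] bound the time-averaged squared error in dynamic translation synchronization.

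Those results bound the error of individual strengths. The bounds they imply for an average do not exploit cancellation across the season. We know of no earlier determination of the minimax rate for $\psi$, or of the threshold in Corollary 2. Our theorems concern this averaged target and do not sharpen the pointwise bounds. The recent general-graph results [8, 23] concern static strengths.

**Comparison to work on the home effect.** Alsan et al. [1] give Bayes lower bounds for the strengths in a static model with home advantage. Yan [22] studies inference with covariates in a static model with many items. Cattelan et al. [6] fit a dynamic model with separate home and away abilities, and [11] asks for a theoretical analysis of dynamic models with a home effect. Theorem 4 provides one under Assumption 1.

**Comparison to work on functional estimation.** The term $k=2$ is the analogue of the classical slow rate for quadratic functionals [3, 4] and for variance estimation under random design [19]. Several of our tools are also borrowed:

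- Moment-matching priors were used in [14].
- Haar expansions of nonquadratic functionals appear in [12]. Truncation according to the product of the resolutions appears in [16, 17].
- Estimating the factors of a Taylor expansion from independent samples is standard; see [13].
- The one-step identity behind Lemma 3 is the perturbation formula of [18].

The additional work here comes from the pairwise structure. Observations involve two unknown curves, and the target couples all $n$ of them. Lemma 2 handles this on the lower-bound side, and Lemmas 3 and 5 do so on the upper-bound side. Section 6 shows how repeated outcomes on one edge reduce the bias.

### 8.2 Future work

1. *Rematches.* For $L\ge2$ we determine the threshold, but our bounds do not match in general beyond it.
2. *Home effect.* The exact rate for a constant $\gamma$ remains open when $n\gg\lambda^{13}$, and on some coarse grids.
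3. *Weaker assumptions.* Our estimators use $M$, $b$ and $p$, and we have not tracked the dependence on $b$. The upper bounds do not cover $\lambda=N^{o(1)}$.

## Appendix A. Technical tools

We use the Bernstein, Efron–Stein and Pinsker inequalities in their textbook forms [7, 9]. The first lemma is in the spirit of the inverse approximation in [10].

**Lemma 7.** Let $\mathcal L$ be the Laplacian of a well-connected graph whose edge weights are all of order $1/n$. Then $\|\mathcal L^\dagger\|_\star\lesssim1$.

*Proof.* The spectral gap of $\mathcal L$ is $\gtrsim1$, so $\|\mathcal L^\dagger\|_2\lesssim1$. Write $\mathcal L=D-A$, where $D$ is the diagonal part, and let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Testing the gap on $e_i$ gives $D_{ii}\gtrsim1$. From $\mathcal L\mathcal L^\dagger=\mathcal L^\dagger\mathcal L=\Pi$ we obtain
$$\mathcal L^\dagger=D^{-1}\Pi+D^{-1}A\Pi D^{-1}+D^{-1}A\mathcal L^\dagger AD^{-1}.$$
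The first two terms have bounded $\star$-norm. The rows of $A$ have Euclidean norm $O(n^{-1/2})$, so every entry of the third term is $O(1/n)$. ∎

**Lemma 8.** For $n\ge n_0(K,\xi)$, a $\xi$-connected graph splits into $K+1$ edge-disjoint graphs that are $\frac\xi{2(K+1)}$-connected.

*Proof.* We use the matrix Chernoff bound [21]. Consider a sum of independent positive semidefinite matrices of dimension $d$, each of norm at most $R$. If the mean of the sum has least eigenvalue $\mu$, then the sum has least eigenvalue at most $\mu/2$ with probability at most $de^{-\mu/(8R)}$.

Color the edges independently and uniformly with $K+1$ colors. Apply the bound on $\mathbf 1^\perp$ to the Laplacian of each color, with $R=2$ and $\mu\ge\xi n/(K+1)$. For large $n$ the total failure probability is below one. ∎

**Lemma 9.** In a multigraph of maximum degree $\Delta$, at most $(4\Delta)^m$ connected sets of $m$ edges touch a given vertex.

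*Proof.* Explore the set depth first from that vertex, crossing each edge once forwards and once backwards. There are at most $4^m$ patterns of forward and backward steps. Each forward step has at most $\Delta$ choices, and the backward steps are determined. ∎

## Appendix B. Proofs of results in Section 5

### B.1 Proof of Lemma 3

Fix $l$ and drop it from the notation. Lemma 7 gives $\|Z_F(v)\|_\star\lesssim1$. From the definition of $Q_F$,
$$\|Q_F(w)-Q_F(v)\|_\star\le\max_{i,j}\Big|\frac{w_j}{w_i+w_j}-\frac{v_j}{v_i+v_j}\Big|\lesssim n\|\pi_w-\pi_v\|_\infty.\tag{B.1}$$
This proves the bound on $A$.

The columns of $V(I-\mathbf 1\pi_v^\top)$ sum to zero, so they lie in the range of $\mathcal L$. Hence $Q_F(v)Z_F(v)=-(I-\mathbf 1\pi_v^\top)$. Since $\pi_w^\top Q_F(w)=0$, we get $\pi_w^\top=\pi_v^\top+\pi_w^\top A$. Substitute this identity into itself for $l=1,\dots,K$ in turn. ∎

### B.2 Proof of Lemma 4

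The count $np|B|\hat h_i$ is a sum of independent Bernoulli variables, with total mean at most $np|B|$. Bernstein's inequality gives
$$\mathbb P\big(\|\hat h-\mathbb E\hat h\|_\infty>\varepsilon\big)\le2n\,e^{-np|B|\varepsilon^2/3}.$$
By Assumption 2, $np|B|\varepsilon^2\gtrsim N^{a/4}\log n$. The probability is thus at most $N^{-2}$ for large $N$.

Assumption 1 gives $\|\mathbb E\hat h-h(w_t)\|_\infty\le2\varepsilon$. A multiple of $w_t$ lies in $[1,b]^n$. Outside the exceptional event, the minimizer therefore satisfies $\|h(v)-h(w_t)\|_\infty\le6\varepsilon$.

Let $u=\log v-\log w_t$. The mean value theorem on each edge gives $h(v)-h(w_t)=\mathcal L'u$, where $\mathcal L'$ is a Laplacian of $F$ with weights in $[\frac1{4bn},\frac1{4n}]$. By Lemma 7, $u$ is within $O(\varepsilon)$ of a constant vector in $\ell_\infty$. Normalizing gives the claim. ∎

### B.3 Proof of Lemma 5

**Size.** Since $\varepsilon\lambda\ge1+M$, the pilots are constant on the blocks of $\mathcal P_0$. For $d\ge1$, the blocks of $\mathcal P_{d-1}$ have diameter at most $2^{2-d}/\lambda$. Assumption 1 and (B.1) then give
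$$\|\nabla_dA_l(t)\|_\star\lesssim\eta2^{-d}\quad(d\ge1),\qquad\|\nabla_0A_l(t)\|_\star\lesssim1 .$$
Also $\frac ns|\tilde\pi^\top A\mathbf 1_S|\lesssim\|A\|_\star$ for any matrix $A$. Hence $|U_{\mathbf d}|\lesssim\beta_{\mathbf d}$.

If $k(\mathbf d)=1$, one factor sums to zero over each block of $\mathcal P_0$, and all other factors are constant there. So $U_{\mathbf d}=0$.

**Variance.** Write $\hat A_l=A_l+(\hat A_l-A_l)$ and expand. There are boundedly many terms. Consider one in which a nonempty set $I$ of $k$ factors is noise, and number these factors $1,\dots,k$ from left to right.

The noise factors are independent, since they use edge-disjoint graphs. Each is a sum of independent centered contributions, indexed by a round and an edge. By orthogonality, the second moment of the term is the sum of the second moments over all $k$-tuples of contributions. Removing the centering, one factor at a time, can only increase each of these.

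An uncentered contribution to $\hat Q$ is either zero or $(np)^{-1}e_i(e_j-e_i)^\top$, and each orientation has probability at most $p$. All the deterministic matrices in the product have bounded $\star$-norm, uniformly in time. The second moment is therefore at most a constant times
$$\frac{p^k}{(np)^{2k}}\Big(\sum_{i_1,j_1,\dots,i_k,j_k}\mathsf S^2\Big)\Big(\sum_{t_1,\dots,t_k}\mathsf T^2\Big),\tag{B.2}$$
where
$$\mathsf S=\frac1s\Big(\mathbb 1_{\{i_k,j_k\}\cap S\ne\emptyset}+\frac sn\Big)\prod_{l<k}\Big(\mathbb 1_{i_{l+1}\in\{i_l,j_l\}}+\frac1n\Big),\qquad\mathsf T=\frac1{T+1}\sum_t\prod_{l\le k}|\kappa_l(t,t_l)|.$$
Here $\kappa_l$ is the kernel of the operator $\nabla_d$ acting on the $l$th noise factor.

Sum $\mathsf S^2$ over $(i_1,j_1)$, then over $(i_2,j_2)$, and so on. Each of the first $k-1$ sums contributes $O(n)$, and the last contributes $O(sn)$. Hence $\sum\mathsf S^2\lesssim n^k/s$.

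The kernel of $\nabla_d$ is symmetric, has absolute row sums at most $2$, and has entries bounded by $2^{d+1}np$. Thus $\sum\mathsf T\le2^k$. To bound $\max\mathsf T$, use the row sum for the deepest level in $I$, and the entry bound for the others. The levels of those others sum to at most $|\mathbf d|-\max\mathbf d$. Consequently
$$\sum\mathsf T^2\le(\max\mathsf T)\sum\mathsf T\lesssim T^{-1}(np)^{k-1}2^{|\mathbf d|-\max\mathbf d}.$$
Substituting into (B.2) gives $2^{|\mathbf d|-\max\mathbf d}/(snpT)=\sigma_{\mathbf d}^2$. ∎

### B.4 Proof of Lemma 6

The sum is empty if $J=0$, so we may assume $2^J\le1/(np)$. Write $x=\max\mathbf d$, $g_l=x-d_l\ge0$ and $g=\sum_lg_l$. Then
$$\sigma_{\mathbf d}=N^{-1/2}2^{((k-1)x-g)/2},\qquad\beta_{\mathbf d}=\eta^k2^{g-kx}.$$
Fix $(g_l)$. As $x$ increases, the first quantity grows geometrically and the second decays geometrically. The sum of their minimum is therefore at most a constant times their common value at the crossing point. That value is
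$$\sigma_{\mathbf d}^{\frac{2k}{3k-1}}\beta_{\mathbf d}^{\frac{k-1}{3k-1}}=\Big(\frac{\eta^{k-1}}N\Big)^{\frac k{3k-1}}2^{-\frac g{3k-1}}.$$
The sum is also at most
$$\sum_{x\le J}\sigma_{\mathbf d}\lesssim\big(N(np)^{k-1}\big)^{-1/2}2^{-g/2}.$$
It is thus $O(r_{k,1}2^{-g/(3k-1)})$. Summing over $(g_l)\in\mathbb Z_{\ge0}^k$ completes the proof. ∎
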